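\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[textheight=630pt,textwidth=468pt,centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\abrac}[1]{\langle #1\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\mean}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Limits of analysis $\ell_1$-recovery from Gaussian measurements\\
with unit norm tight frames in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kabanava, Rauhut and Zhang showed that analysis $\ell_1$-minimization with a unit norm tight frame of $\kappa d$ vectors in $\RR^d$ recovers an $\ell$-cosparse signal from about $d-2\ell^2/(\pi\kappa^2d)$ Gaussian measurements. We determine how far the saving over $d$ can be raised by the choice of the frame. Among unit norm tight frames in general position with integer redundancy $\kappa\ge2$, the largest average saving on a random $\ell$-cosparse signal is of order $1+\ell^2/(d+\kappa^2k)$, where $k=d-\ell$. Every such frame needs on average at least a constant times $\min\{d,\kappa\sqrt{kd}\}$ measurements. This is attained up to a logarithmic factor when $k\ge\sqrt{d\ln d}$ and $\kappa\ge(d/k)^{3/8}$. If $\kappa\to\infty$, the best such frame needs $o(d)$ measurements exactly when $\kappa^2k=o(d)$.
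\end{abstract}

\section{Introduction}

In the analysis model of compressive sensing, a signal is regarded as simple if many of its coefficients under a given transform vanish \cite{CENR,NDEG}. For a redundant transform this is a much weaker requirement than sparsity. If its rows are in general position and at least twice as numerous as the dimension, then every non-zero signal has more non-zero coefficients than it has entries. Bounds on the number of measurements that grow with the sparsity, such as those of \cite{CENR,KR}, then exceed the ambient dimension. Building on \cite{CRPW,FM}, Kabanava, Rauhut and Zhang \cite{KRZ} found a bound whose leading term stays below the ambient dimension at every redundancy. Genzel, Kutyniok and M\"arz \cite{GKM} gave a finer bound in terms of the Gram matrix of the transform and the signs of the coefficients, and the accuracy of the underlying method is studied in \cite{DHAL}. In the opposite direction, Giryes, Plan and Vershynin \cite{GPV} proved that for a Gaussian transform and for two-dimensional differences no method is robust to noise when the number of measurements is much smaller than the dimension.

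These results take the transform as given. They leave open whether the small saving guaranteed by \cite{KRZ} at high redundancy is unavoidable, or whether a well-designed frame can do much better. We answer this for unit norm tight frames in general position, the class used in \cite{KRZ} to illustrate the advantage of that bound. Our lower bounds hold for every frame in the class and without noise. To our knowledge, neither these bounds nor frames attaining them were known.

To be precise, let $\Omega\in\RR^{p\times d}$ have rows $\omega_1,\dots,\omega_p$ and \emph{redundancy} $\kappa=p/d\ge2$. It is a \emph{unit norm tight frame} if $\norm{\omega_i}_2=1$ for all $i$ and $\Omega^T\Omega=\kappa I$. It is in \emph{general position} if any $d$ rows are linearly independent. We write $\FF$ for the set of $p\times d$ matrices with both properties. The \emph{cosupport} of $x\in\RR^d$ is the set $\Lambda$ of indices at which $\Omega x$ vanishes, and $x$ is \emph{$\ell$-cosparse} if $\#\Lambda=\ell$. Throughout, $1\le\ell\le d-1$ and
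\[
k=d-\ell.
\]
Given $y=Mx+w$, where $M\in\RR^{m\times d}$ has independent standard normal entries and $\norm{w}_2\le\eta$, analysis $\ell_1$-minimization solves
\begin{equation}\label{eq:program}
\min_{z\in\RR^d}\norm{\Omega z}_1\quad\text{subject to}\quad\norm{Mz-y}_2\le\eta.
\end{equation}
The number of measurements at which \eqref{eq:program} passes from failure to success is the statistical dimension $\delta(x)$ of the tangent cone at $x$, see Section~\ref{sec:guarantees}. We call $d-\delta(x)$ the \emph{saving}.

As in the experiments of \cite{NDEG,GPV}, a \emph{random $\ell$-cosparse signal} is obtained by drawing $\Lambda$ uniformly among the $\ell$-subsets of $\{1,\dots,p\}$ and then a standard Gaussian vector $x$ in the $k$-dimensional space $W_\Lambda=\{\omega_i:i\in\Lambda\}^\perp$. We put
\[
\bar\delta(\Omega,\ell)=\mean_{\Lambda,x}\delta(x),\qquad
\hat\delta(\Omega,\ell)=\mean_\Lambda\max\{\delta(x):x\text{ has cosupport }\Lambda\}.
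\]
Clearly $\bar\delta\le\hat\delta$. We bound $\bar\delta$ from below and $\hat\delta$ from above.

\subsection{Main Results}

For unit norm tight frames the bound of \cite{KRZ} states that every $\ell$-cosparse $x$ satisfies
\begin{equation}\label{eq:KRZ}
d-\delta(x)\ge\frac2\pi\,\frac{\ell^2}{\kappa^2d}.
\end{equation}
As a statement about all signals this cannot be improved much for any $\Omega\in\FF$. If $\kappa$ and the right-hand side tend to infinity, then some $\ell$-cosparse signal has a saving at most $\pi/2+o(1)$ times as large, see Theorem~\ref{th:worst}.

For random signals the answer is different. Our main result, Theorems~\ref{th:lower} and~\ref{th:saving}, is that for every integer $\kappa\ge2$ and all $d$ and $\ell$,
\begin{equation}\label{eq:main}
\sup_{\Omega\in\FF}\brac{d-\bar\delta(\Omega,\ell)}\asymp1+\frac{\ell^2}{d+\kappa^2k},
\end{equation}
where one frame attains this order for all $\ell$ at once. Up to constants, the saving in \eqref{eq:KRZ} can thus be multiplied by $\min\{\kappa^2,d/k\}$ and by no more. When $k$ is proportional to $d$, no frame in $\FF$ improves on its order. For maximally cosparse signals, $k=1$, the gain is large. With $p=d^{3/2}$ frame vectors, \eqref{eq:KRZ} guarantees a saving of less than one measurement, while the best frame saves a fixed fraction of $d$. A fixed fraction can be saved exactly when $p=O(d^{3/2})$, and the saving can tend to infinity exactly when $p=o(d^2)$.

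If $\kappa^2k\ll d$, then \eqref{eq:main} is of order $d$, and the question becomes how small $\bar\delta$ itself can be. One might hope for a number close to $k$, the dimension of $W_\Lambda$. Theorem~\ref{th:lower} excludes this, since every $\Omega\in\FF$ satisfies
\begin{equation}\label{eq:sqrt}
\bar\delta(\Omega,\ell)\ge\frac1{120}\min\{d,\kappa\sqrt{kd}\}.
\end{equation}
Theorem~\ref{th:sublinear} provides frames that attain \eqref{eq:sqrt} up to a factor $C\ln\kappa$ whenever $k\ge\sqrt{d\ln d}$ and $\kappa\ge(d/k)^{3/8}$ is an integer. It also shows that for integers $\kappa\to\infty$ and arbitrary $k$,
\[
\inf_{\Omega\in\FF}\bar\delta(\Omega,\ell)=o(d)\quad\text{if and only if}\quad\kappa^2k=o(d).
\]
For example, with $\kappa=\lceil d^{3/16}\rceil$ there is a frame in $\FF$ for which a random maximally cosparse signal needs on average at most $d^{15/16+o(1)}$ measurements, although its number of non-zero coefficients is of order $d^{19/16}$.

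\subsection{Notation}

The matrix $\Omega_\Lambda$ consists of the rows indexed by $\Lambda$, and $S_\Lambda=\Omega_\Lambda^T\Omega_\Lambda$. The sign is taken entrywise, with $\sgn0=0$. The standard basis vectors are $e_1,\dots,e_d$, and $g$ is a standard Gaussian vector independent of everything else. Intervals of indices contain only integers. The letter $C$ denotes absolute constants, and $A\asymp B$ means $B/C\le A\le CB$.

\section{Recovery from Gaussian measurements}

\subsection{Theoretical guarantees}\label{sec:guarantees}

Let $\Omega\in\FF$ and let $x\neq0$ have cosupport $\Lambda$ of size $\ell$. The subdifferential of $\norm{\Omega\,\cdot}_1$ at $x$ is
\[
\partial(x)=\{a+\Omega_\Lambda^T\alpha:\norm{\alpha}_\infty\le1\},\qquad a=\Omega^T\sgn(\Omega x),
\]
and the statistical dimension of the tangent cone is
\[
\delta(x)=\mean\dist(g,\cone\partial(x))^2.
\]
Every $u\in\partial(x)$ satisfies $\abrac{u,x}=\norm{\Omega x}_1>0$. So $\cone\partial(x)$ is closed, contains a ray and lies in a half-space, and therefore $1/2\le\delta(x)\le d-1/2$.

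Two known results translate bounds on $\delta(x)$ into statements about \eqref{eq:program}. If
\[
\frac{m^2}{m+1}\ge\brac{\sqrt{\delta(x)}+\sqrt{2\ln(1/\varepsilon)}+\tau}^2,
\]
then with probability at least $1-\varepsilon$ every minimizer is within Euclidean distance $2\eta/\tau$ of $x$ \cite{CRPW,KRZ}. For $\eta=0$ and $\lambda\ge0$, the probability that exact recovery fails when $m\ge\delta(x)+\lambda$, and the probability that it succeeds when $m\le\delta(x)-\lambda$, are both at most
\[
4\exp\brac{-\frac{\lambda^2}{C(\min\{\delta(x),d-\delta(x)\}+\lambda)}},
\]
see \cite[Theorem 7.1]{ALMT}.

We will use the argument of \cite{FM,KRZ} in the form
\begin{equation}\label{eq:FM}
d-\delta(x)\ge\frac2\pi\,\frac{\ell^2}{\max_{u\in\partial(x)}\norm{u}_2^2}.
\end{equation}
To obtain it, let $u(g)$ maximize $\abrac{g,u}$ over $\partial(x)$. Then $\mean\abrac{g,u(g)}=\mean\norm{\Omega_\Lambda g}_1=\sqrt{2/\pi}\,\ell$, and one minimizes the upper bound $\mean\norm{g-tu(g)}_2^2$ for $\delta(x)$ over $t\ge0$.

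\subsection{Estimates for the statistical dimension}

The first lemma shows that $\delta(x)$ is large when the subdifferential is far from the origin. Put
\[
\rho(x)=\min_{u\in\partial(x)}\norm{u}_2,\qquad R(x)=\frac{\norm{\Omega x}_1}{\norm{x}_2},\qquad\nu=\max_{\norm{z}_2\le1}\norm{\Omega_\Lambda z}_1.
\]
Then $\rho(x)\ge R(x)$ and $\nu\le\min\{\ell,\sqrt{\kappa\ell}\}$. By duality, $\norm{\Omega_\Lambda^T\alpha}_2\le\nu$ whenever $\norm{\alpha}_\infty\le1$.

\begin{lemma}\label{lem:cone}
For every $\lambda>0$,
\begin{align}
\sqrt{d-\delta(x)}&\le1+\frac{\brac{\mean\norm{\Omega_\Lambda g}_1^2+\nu^2}^{1/2}}{\rho(x)}\le1+\frac{\sqrt2\,\ell}{R(x)},\label{eq:cone1}\\
\lambda\tr(S_\Lambda+\lambda I)^{-1}&\le\brac{4+\frac{12\lambda\ell}{R(x)^2}}\delta(x).\label{eq:cone2}
\end{align}
\end{lemma}

\begin{proof}
We drop the argument $x$. Write $g=v+tu$, where $tu$ is the projection of $g$ onto $\cone\partial(x)$, with $t\ge0$ and $u=a+\Omega_\Lambda^T\alpha\in\partial(x)$. Then $v\perp tu$, $\mean\norm{v}_2^2=\delta$ and $\mean\norm{tu}_2^2=d-\delta$.

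Let $u_0=a+\Omega_\Lambda^T\alpha_0\in\partial(x)$ have norm $\rho$. Since $t\le\norm{tu}_2/\rho$,
\[
\norm{tu}_2^2=t\abrac{g,u_0}+t\abrac{\Omega_\Lambda g,\alpha-\alpha_0}
\le\frac{\norm{tu}_2}{\rho}\Big(\abs{\abrac{g,u_0}}+\norm{\Omega_\Lambda g}_1-\abrac{g,\Omega_\Lambda^T\alpha_0}\Big).
\]
Cancel $\norm{tu}_2$ and take $L^2$-norms. The first term in the bracket has $L^2$-norm $\rho$. The other two are orthogonal in $L^2$, because one is even in $g$ and the other odd. This gives the first inequality in \eqref{eq:cone1}, and the second follows from $\mean\norm{\Omega_\Lambda g}_1^2\le\ell^2$.

For \eqref{eq:cone2}, note that $tR=\abrac{g-v,x}/\norm{x}_2$. As $\delta\ge1/2$, we get $R^2\mean t^2\le(1+\sqrt\delta)^2\le6\delta$. Let $Q=\lambda(S_\Lambda+\lambda I)^{-1}$, let $P$ be the orthogonal projection onto $(Q^{1/2}a)^\perp$, and put $A=PQ^{1/2}$. Then $Aa=0$, and the operator norms of $A$ and $A\Omega_\Lambda^T$ are at most $1$ and $\sqrt\lambda$. From $Ag=Av+tA\Omega_\Lambda^T\alpha$ we conclude that
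\[
\tr Q-1\le\mean\norm{Ag}_2^2\le2\delta+2\lambda\ell\mean t^2\le2\delta+\frac{12\lambda\ell\delta}{R^2}.
\]
It remains to use $1\le2\delta$.
\end{proof}

Next we show that a subspace cannot consist mostly of vectors with small $R(x)$.

\begin{lemma}\label{lem:ratio}
If $x$ is a standard Gaussian vector in a $k$-dimensional subspace $W\subset\RR^d$, then
\[
\mean R(x)^{-2}\le\frac{3}{\kappa^2(k+2)}.
\]
\end{lemma}

\begin{proof}
Let $r_i\le1$ be the length of the projection of $\omega_i$ onto $W$, and let $y_i=\abs{\abrac{\omega_i,x}}/\norm{x}_2$. We omit the indices with $r_i=0$. Tightness gives $\sum r_i^2=\kappa k$ and $\sum y_i^2=\kappa$. By H\"older's inequality,
\[
\kappa^3=\Big(\sum_iy_i^2\Big)^3\le\Big(\sum_ir_iy_i\Big)^2\sum_i\frac{y_i^4}{r_i^2}\le R(x)^2\sum_i\frac{y_i^4}{r_i^2}.
\]
Since $\mean y_i^4=3r_i^4/(k(k+2))$, the last sum has expectation $3\kappa/(k+2)$.
\end{proof}

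Finally, a random set of $\ell$ rows has many small singular values, whatever the frame. The leave-one-out argument below is standard in random matrix theory. For distribution-free bounds of this type with independent samples, see Mourtada \cite{Mou}.

\begin{lemma}\label{lem:resolvent}
If $\Lambda$ is a uniformly random $\ell$-subset and $0<\lambda\le1$, then
\[
\mu:=\lambda\mean\tr(S_\Lambda+\lambda I)^{-1}\ge\sqrt\lambda\,d/3.
\]
\end{lemma}

\begin{proof}
Choose $i$ uniformly from $\Lambda$ and put $G=(S_\Lambda+\lambda I)^{-1}$, $G'=(S_{\Lambda\setminus\{i\}}+\lambda I)^{-1}$ and $y=\abrac{\omega_i,G'\omega_i}$. The Sherman--Morrison formula and Jensen's inequality give
\[
d-\mu=\ell\mean\abrac{\omega_i,G\omega_i}=\ell\mean\frac{y}{1+y}\le d\,\frac{\mean y}{1+\mean y},
\]
that is, $\mu(1+\mean y)\ge d$. Given $\Lambda\setminus\{i\}$, the index $i$ is uniform on a set of at least $p/2$ indices. By tightness, $\mean y\le(2/d)\mean\tr G'$. The matrix $G'-G$ has rank one and norm at most $1/\lambda$, and $\mu\ge k\ge1$. Hence $\mean y\le2(\mu+1)/(\lambda d)\le4\mu/(\lambda d)$. We obtain $\mu+4\mu^2/(\lambda d)\ge d$, which fails if $\mu<\sqrt\lambda\,d/3$.
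\end{proof}

\subsection{Necessary number of Gaussian measurements}

Together the three lemmas limit what any frame in $\FF$ can achieve on a random signal. The redundancy need not be an integer here.

\begin{theorem}\label{th:lower}
Let $\Omega\in\RR^{p\times d}$ be a unit norm tight frame in general position with $\kappa=p/d\ge2$. Let $1\le\ell\le d-1$ and $k=d-\ell$. Then
\[
d-\bar\delta(\Omega,\ell)\le\brac{1+\frac{\sqrt6\,\ell}{\kappa\sqrt{k+2}}}^2
\qquad\text{and}\qquad
\bar\delta(\Omega,\ell)\ge\frac1{120}\min\{d,\kappa\sqrt{kd}\}.
\]
\end{theorem}

\begin{proof}
By general position, a Gaussian vector in $W_\Lambda$ almost surely has cosupport exactly $\Lambda$. The first bound follows by taking the $L^2$-norm of \eqref{eq:cone1} over $x$ and applying Lemma~\ref{lem:ratio}. For the second, set $\lambda=\min\{1,\kappa^2k/d\}$. Given $\Lambda$, the bracket in \eqref{eq:cone2} has expectation at most $40$ by Lemma~\ref{lem:ratio}. Jensen's inequality yields $\mean_x\delta(x)\ge\lambda\tr(S_\Lambda+\lambda I)^{-1}/40$, and Lemma~\ref{lem:resolvent} finishes the proof.
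\end{proof}

For the worst signal, $k$ can be replaced by $d$ in the first bound.

\begin{theorem}\label{th:worst}
Let $\Omega\in\FF$, $\kappa>2\pi$ and $1\le\ell\le d-1$. Then there is an $\ell$-cosparse $x$ with
\[
d-\delta(x)\le\brac{1-\sqrt{2\pi/\kappa}}^{-2}\brac{1+\frac{\ell}{\kappa\sqrt d}}^2.
\]
\end{theorem}

\begin{proof}
Put $L=\kappa\sqrt{2d/\pi}$ and $\varepsilon=\sqrt{2\pi/\kappa}$. Since $\mean\norm{\Omega g}_1>L\mean\norm{g}_2$, there is a $z$ with $R(z)\ge L$ such that $\Omega z$ has no zero entry. The closure of the set of vectors with the same analysis signs as $z$ is a pointed polyhedral cone. Take $x$ in the relative interior of a $k$-dimensional face. By general position $x$ is $\ell$-cosparse. The set $\partial(x)$ contains $\Omega^T\sgn(\Omega z)$, whose norm is at least $L$, and has diameter $2\nu\le2\sqrt{\kappa d}=\varepsilon L$. So $\rho(x)\ge(1-\varepsilon)L$. The Gaussian Poincar\'e inequality gives $\mean\norm{\Omega_\Lambda g}_1^2\le2\ell^2/\pi+\nu^2$, and \eqref{eq:cone1} yields
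\[
\sqrt{d-\delta(x)}\le1+\frac{\sqrt{2/\pi}\,\ell+\varepsilon L}{(1-\varepsilon)L}=\frac1{1-\varepsilon}\brac{1+\frac{\ell}{\kappa\sqrt d}}.\qedhere
\]
\end{proof}

\section{Choice of the analysis operator}

From now on $\kappa\ge2$ is an integer. By \eqref{eq:FM}, we need cancellation in the sum $\Omega^T\sgn(\Omega x)$. We start from a frame with repeated rows and perturb it so that the copies of a row receive alternating signs. Balanced signs produced by alternating tilts on a hierarchy of scales also appear in the zonotopes of R\"orig, Witte and Ziegler \cite{RWZ}. Their generators have very different lengths, and they treat cosupports with one row in each block. In our setting the rows have equal length, the cosupport is random, and its fluctuations are what allows a tiny perturbation to decide the signs.

\subsection{Perturbation of a block frame}

Fix integers $0=h_0<h_1<\dots<h_n=d$. Block $j$ has the columns $C_j=(h_{j-1},h_j]$, the rows $I_j=(\kappa h_{j-1},\kappa h_j]$ and the \emph{size} $\#C_j$. A \emph{block frame} is a matrix $\Phi\in\RR^{p\times d}$ whose rows $\phi_i$, $i\in I_j$, form a unit norm tight frame of $\operatorname{span}\{e_c:c\in C_j\}$ for each $j$. It is itself a unit norm tight frame. We call $(\kappa(c-1),\kappa c]$ the $c$-th \emph{cell} of rows. If $\phi_i=e_{\lceil i/\kappa\rceil}$ for all $i\in I_1$, we may choose to declare the first block a \emph{source}. Blocks not so declared are \emph{regular}. Indices are extended periodically: $h_{j+n}=h_j+d$, $e_{c+d}=e_c$, $x_{c+d}=x_c$, and row $i+p$ is row $i$.

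A \emph{break} in a sequence of reals is a pair of non-zero entries of equal sign with only zeros between them. The next lemma has the form of a parking rule on a circular street with $d$ spaces, as in \cite{KW}. The zeros of $\Omega x$ are the cars, and a block whose spaces are already taken by earlier cars has few breaks. Its proof uses a limiting form of the variation diminishing property of the Gaussian kernel \cite{Kar}.

\begin{lemma}\label{lem:perturb}
Arbitrarily close to any block frame $\Phi$ there is an $\Omega\in\FF$ with the following property. Let $x\ne0$, and let $n_j$ and $B_j$ be the numbers of zeros and of breaks in $((\Omega x)_i)_{i\in I_j}$. Then there is a non-decreasing sequence of integers $(z_j)_{j\in\mathbb Z}$ with $z_{j+n}=z_j+d$ such that
\begin{enumerate}[(a)]
\item $z_j\ge\max\{z_{j-1},h_{j-1}+1\}+n_j$ if block $j$ is regular;
\item $z_j\ge z_{j-1}+n_j+B_j$ if block $j$ is regular and $z_{j-1}>h_j$;
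\item $z_1\ge1+n_1+V$ if block $1$ is a source and $V$ of its cells contain no zero of $\Omega x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first construct a matrix $\Psi$ in general position that has this property, and then make it a unit norm tight frame.

\emph{Step 1: definition of $\Psi$.} In each regular block replace the $\phi_i$ by nearby vectors $\tilde\phi_i$ supported on $C_j$, with entries in $(-2,2)$, so that all square submatrices of the block are invertible. Choose $\mu_0\in(0,1)$ smaller than all singular values of all these submatrices. In a source keep $\tilde\phi_i=\phi_i$. Put $\beta=\mu_0/(4d^2)$ and let $0<q<\beta^2$.

The \emph{window} of block $j$ is $E_j=(h_{j-1},h_{j-1}+d]$ if it is regular and $E_j=(h_j,h_j+d]$ if it is a source. Both endpoints are non-decreasing in $j$. For $i\in I_j$ define weights by
\[
\gamma_{i,c}=1\quad(c\le h_j),\qquad\gamma_{i,c+1}=q^{\kappa c-i+1}\gamma_{i,c}\quad(c\ge h_j).
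\]
All exponents here are at least $1$. For $1\le i\le p$ let the $i$-th row of $\Psi$ be
\begin{equation}\label{eq:psi}
\psi_i=\tilde\phi_i+(-1)^i\sum_{c\in E_j,\;c>h_j}\xi_{i,c}\gamma_{i,c}\,e_c,\qquad1<\xi_{i,c}<2.
\end{equation}
For fixed $\mu_0$ and $q$ the matrices of this form fill an open set, so we can choose $\Psi$ in general position. By taking $\tilde\phi_i-\phi_i$ and then $q$ small, we make $\Psi$ as close to $\Phi$ as we wish.

\emph{Step 2: dominant columns.} Fix $x\neq0$. For $i\in I_j$ put
\[
M_i=\max_{c\in E_j}\gamma_{i,c}\abs{x_c}>0,\qquad D_i=\{c\in E_j:\gamma_{i,c}\abs{x_c}\ge\beta M_i\},\qquad z_j=\max\bigcup_{i\in I_j}D_i.
\]
The product $\abrac{\psi_i,x}$ has one term for each $c\in E_j$, and in a source the additional term $x_{\lceil i/\kappa\rceil}$. The terms with $c\in E_j\setminus D_i$ have total absolute value at most
\begin{equation}\label{eq:small}
2d\beta M_i=\frac{\mu_0M_i}{2d}\le\frac{M_i}4.
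\end{equation}
We claim that
\begin{equation}\label{eq:monotone}
i\in I_j,\quad i<i',\quad c'\in D_i,\quad c\in D_{i'},\quad c<c'\qquad\Longrightarrow\qquad c'\le h_j.
\end{equation}
Indeed, $c$ and $c'$ lie in the windows of both rows. For every $u$ we have $\gamma_{i,u+1}/\gamma_{i,u}\le\gamma_{i',u+1}/\gamma_{i',u}$, and for $u\ge h_j$ this holds with an extra factor $q$ on the right. If $c'>h_j$, it follows that $\gamma_{i,c'}\gamma_{i',c}\le q\gamma_{i,c}\gamma_{i',c'}$. Multiplying by $\abs{x_cx_{c'}}$ gives $\beta^2M_iM_{i'}\le qM_iM_{i'}$, a contradiction.

The windows of later blocks lie to the right of $h_j$. So \eqref{eq:monotone} shows that $\min D_{i'}\ge z_j$ for $i'\in I_{j+1}$, and $(z_j)$ is non-decreasing. Since $D_{i+p}=D_i+d$, we also have $z_{j+n}=z_j+d$.

\emph{Step 3: proof of (a).} Put $z^-=\max\{z_{j-1},h_{j-1}+1\}$, so that $D_i\subset[z^-,z_j]$ for all $i\in I_j$. We assign distinct integers in $(z^-,z_j]$ to the rows $i\in I_j$ with $\abrac{\psi_i,x}=0$.

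Consider first such a row with $\max D_i>h_j$. Then $\#D_i\ge2$, because a single dominant term would have absolute value at least $M_i$ and by \eqref{eq:small} could not be cancelled. Assign $\max D_i$ to it. By \eqref{eq:monotone}, no two rows receive the same number.

All other zero rows have $D_i\subset C_j$. They share the same value $M_i=\max_{c\in C_j}\abs{x_c}$ and the same set $D_i=D$. If there were $\#D$ of them, then by \eqref{eq:small} a square submatrix of the block would map $(x_c)_{c\in D}$, which has norm at least $M_i$, to a vector of norm less than $\mu_0M_i$. This contradicts the choice of $\mu_0$. So we can assign to these rows distinct elements of $D\setminus\{\min D\}$.

\emph{Step 4: proof of (b).} Now all $D_i$, $i\in I_j$, lie in $[z_{j-1},z_j]$ and to the right of $h_j$. By \eqref{eq:monotone}, $\max D_i\le\min D_{i+1}$. If $\abrac{\psi_i,x}=0$, then \eqref{eq:psi} and \eqref{eq:small} show that $x$ takes both signs on $D_i$. Otherwise they show that $\sgn\abrac{\psi_i,x}=(-1)^i\sgn x_{c_i}$ for some $c_i\in D_i$.

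Let $i<i'$ be non-zero rows with only zero rows between them, say $r=i'-i-1$ of these. Then $c_{i'}-c_i\ge r$. In case of equality $x$ changes sign at each of the $r$ steps from $c_i$ to $c_{i'}$, and the signs of the two rows have the product $(-1)^{r+1}(-1)^r=-1$. So a break forces $c_{i'}-c_i\ge r+1$. Each zero row before the first or after the last non-zero row also advances the dominant columns by at least one. Adding up gives (b).

\emph{Step 5: proof of (c).} Let $i<i'$ be zero rows in the same cell $c$ of the source. Then $M_i\le qM_{i'}$, and the equation of row $i$ gives $\abs{x_c}\le2dM_i\le M_{i'}/4$. By \eqref{eq:small}, the equation of row $i'$ now forces $\#D_{i'}\ge2$. There are $n_1-(h_1-V)$ zero rows $i'$ that are not the first zero row of their cell. By \eqref{eq:monotone} their values $\max D_{i'}$ are distinct, and they lie in $(h_1+1,z_1]$. This is (c).

\emph{Step 6: normalization.} Forster's theorem \cite{For} states that for $p\ge d$ vectors $\psi_i\in\RR^d$ in general position there is an invertible matrix $A$ such that the vectors $\omega_i=A\psi_i/\norm{A\psi_i}_2$ form a tight frame. By the polar decomposition we may take $A$ positive definite. Then $\Omega\in\FF$ and $\sgn(\Omega x)=\sgn(\Psi Ax)$, so $\Omega$ inherits the property.

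It remains to see that $\Omega\to\Phi$ as $\Psi\to\Phi$. We recall the argument of Hamilton and Moitra \cite{HM}. Use an orthonormal eigenbasis of $A$, ordered by decreasing eigenvalues. For all $i$ and $r$, the sum of the first $r$ squared coordinates of $\omega_i$ is at least the corresponding sum for $\psi_i/\norm{\psi_i}_2$. Summed over $i$, these quantities equal $\kappa r$ and $\kappa r+o(1)$, uniformly in the basis. Hence the squared coordinates of the two vectors agree up to $o(1)$. Their signs agree as well, and the claim follows.
\end{proof}

We call a regular block \emph{covered} if $z_{j-1}>h_j$. For a random cosupport few blocks are uncovered.

\begin{lemma}\label{lem:ballot}
Suppose that all blocks are regular and of size at most $b$, and put $H=2b-1$. Let $U(\Lambda)$ be the largest number of uncovered blocks among $1,\dots,n$ for a signal with cosupport $\Lambda$. If $\Lambda$ is a uniformly random $\ell$-subset, then
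\[
\mean U\le e^2(k+1)\quad\text{if }b=1,\qquad\mean U\le e^{4H}(k+H)\quad\text{if }d\ge4H.
\]
\end{lemma}

\begin{proof}
Fix $j$ and write $h=h_{j-1}$. Let $N_s$ be the number of elements of $\Lambda$ in the cells $h-s+1,\dots,h$. If block $j$ is uncovered, then iterating (a) gives
\[
h_j\ge z_{j-1}\ge h_{j'-1}+1+n_{j'}+\dots+n_{j-1}\qquad\text{for all }j'<j.
\]
Taking for $j'$ the block of column $h-s+1$, we get $N_s\le s+2b-2$. So the event
\[
\mathcal A=\{N_s<s+H\text{ for }1\le s\le d-H\}
\]
occurs. It does not involve the cells $h+1,\dots,h+H$. Let $X$ be the number of elements of $\Lambda$ in those cells, and let $f(r)$ be the probability of $\mathcal A$ for a uniformly random $r$-subset of the remaining rows. Then $\PP(\mathcal A)=\mean f(\ell-X)$.

To bound $f(r)$ for $r\le d-1$, draw an $r$-subset of all $p$ rows. Since $p-d+2\ge\kappa(d+2)/2$, it misses the $H$ cells with probability
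\begin{equation}\label{eq:empty}
\prod_{u=0}^{r-1}\brac{1-\frac{\kappa H}{p-u}}\ge\brac{1-\frac{2H}{d+2}}^{d-1}=:\pi_H.
\end{equation}
Here $\pi_1\ge e^{-2}$, and $\pi_H\ge e^{-4H}$ if $d\ge4H$. If the subset misses these cells and $\mathcal A$ occurs, then for each $s=1,\dots,d$ the $s$ cells ending at $h+H$ contain fewer than $s$ of its elements. The cycle lemma \cite{Tak} states that if $d$ non-negative integers have sum $r\le d$, then exactly $d-r$ of their $d$ cyclic shifts have the $s$-th partial sum less than $s$ for all $s$. By cyclic symmetry, $\pi_Hf(r)\le(d-r)/d$. Consequently $\PP(\mathcal A)\le(k+\mean X)/(\pi_Hd)\le(k+H)/(\pi_Hd)$, and there are at most $d$ blocks.
\end{proof}

\subsection{Frames with the largest saving}

The simplest block frame, a repeated orthonormal basis, already matches the first bound of Theorem~\ref{th:lower}.

\begin{theorem}\label{th:saving}
For all integers $\kappa,d\ge2$ there is a unit norm tight frame $\Omega\in\RR^{\kappa d\times d}$ in general position such that for all $1\le\ell\le d-1$, with $k=d-\ell$,
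\[
d-\hat\delta(\Omega,\ell)\ge\frac2\pi\,\frac{\ell^2}{5d+16\kappa^2k}.
\]
Consequently \eqref{eq:main} holds, and it also holds with $\hat\delta$ in place of $\bar\delta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:perturb} with $d$ regular blocks of size one and $\phi_i=e_{\lceil i/\kappa\rceil}$. Let $x$ have cosupport $\Lambda$ of size $\ell$. The integers $z_j-z_{j-1}-n_j$, $1\le j\le d$, are non-negative and sum to $k$. By (b), at most $k+U(\Lambda)$ blocks contain a break.

An element of $\partial(x)$ has the form $\Omega^T\alpha$, where $\alpha\in[-1,1]^p$ agrees with $\sgn(\Omega x)$ outside $\Lambda$. The $j$-th coordinate of $\Phi^T\alpha$ is $\sum_{i\in I_j}\alpha_i$. Its absolute value is at most $n_j+1$ if block $j$ has no break, and at most $\kappa$ in any case. Therefore
\[
\norm{\Phi^T\alpha}_2^2\le\sum_{j=1}^d(n_j+1)^2+\kappa^2\big(k+U(\Lambda)\big).
\]
The right-hand side depends only on $\Lambda$. We have $\mean n_j\le1$ and $\mean n_j(n_j-1)\le1$, and $\mean U\le2e^2k<15k$ by Lemma~\ref{lem:ballot}. So its expectation is strictly less than $5d+16\kappa^2k$. If $\Omega$ is close enough to $\Phi$, then for every $\ell$
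\[
\mean_\Lambda\max_x\max_{u\in\partial(x)}\norm{u}_2^2\le5d+16\kappa^2k,
\]
where $x$ runs over the signals with cosupport $\Lambda$. Now \eqref{eq:FM} and Jensen's inequality give the stated bound.

Together with $d-\delta(x)\ge1/2$, this proves the lower estimate in \eqref{eq:main}. The upper estimate follows from Theorem~\ref{th:lower} if $\kappa^2k\ge d$. If $\kappa^2k<d$, then $\ell>3d/4$, and it follows from $d\le4\ell^2/(d+\kappa^2k)$.
\end{proof}

\subsection{Frames with a sublinear number of measurements}

In a repeated basis a random cosupport misses a fixed fraction of the coordinates, and each cell may leave one sign uncancelled. To reach $o(d)$ measurements we use larger blocks that avoid both losses.

\begin{lemma}\label{lem:block}
Let $b$ be even with $6\le b\le\min\{d,\kappa^{2/3}\}$, and let $t^2=40\sqrt b\ln b$. Let $\Gamma$ be the intersection of a uniformly random $\ell$-subset of $\{1,\dots,p\}$ with $\{1,\dots,\kappa b\}$. There are a unit norm tight frame $\Phi_0\in\RR^{\kappa b\times b}$ with rows $\phi_i$ and a function $X(\Gamma)$ with $\mean X^2\le20$ such that
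\begin{enumerate}[(i)]
\item $\norm{\Phi_0^T\sigma}_2\le5X+6B$ for every $\sigma\in\{-1,0,1\}^{\kappa b}$ with zero set $\Gamma$ and $B$ breaks;
\item $\mean\dist(g,tZ_\Gamma)^2\le C\sqrt b+kb/d$, where $g\in\RR^b$ and $Z_\Gamma=\sum_{i\in\Gamma}[-\phi_i,\phi_i]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Form a unit norm tight frame of $\kappa$ vectors in $\RR^b$ from $\lfloor\kappa/b\rfloor-1$ independent Haar distributed orthonormal bases and one fixed unit norm tight frame with fewer than $2b$ vectors. Such frames exist with any number of vectors that is at least $b$ \cite{GKK}. Let $J$ be an orthogonal skew-symmetric $b\times b$ matrix. Replace each of the $\kappa$ vectors $v$ by the \emph{string} of $b$ unit vectors
\[
v^-,\;v^+,\;\underbrace{v,\dots,v}_{b-4},\;v^+,\;v^-,\qquad v^\pm=\pm\frac14v+\frac{\sqrt{15}}4Jv.
\]
The string has frame operator $(b-\frac{15}4)vv^T+\frac{15}4(Jv)(Jv)^T$. So the concatenation $\Phi_0$ of the strings is tight. Let $X$ count the elements of $\Gamma$ at the $4\kappa$ positions of the vectors $v^\pm$. It is hypergeometric with mean at most $4$, whence $\mean X^2\le20$.

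(i) Consider a string without a break and without a zero at a vector $v^\pm$. Let $s$ be its first sign and $s'$ its last but one. The signs of the copies of $v$ sum to $(s-s')/2$. Since $v^+-v^-=v/2$, the string contributes
\[
s(v^--v^+)+\frac{s-s'}2\,v+s'(v^+-v^-)=0
\]
to $\Phi_0^T\sigma$. There are at most $X+B$ other strings. Each contributes a vector of norm at most $5$ plus its number of breaks.

(ii) Let $Y$ be the number of vectors $v$ from the Haar bases of which $\Gamma$ contains a copy. The size of $\Gamma$ has mean $b-kb/d$ and variance at most $b$. The difference $\#\Gamma-Y$ is at most $X$, plus the number of elements of $\Gamma$ in strings of the fixed frame, plus the number of pairs of elements in a common string. A given row lies in $\Gamma$ with probability at most $1/\kappa$ and a given pair with probability at most $1/\kappa^2$. So this difference has mean at most $4+2b^2/\kappa+b^2/(2\kappa)\le C\sqrt b$. Select $Y'=\min\{Y,b-\lceil\sqrt b\rceil\}$ of the $Y$ vectors by a rule that depends only on $\Gamma$, and call them $v_1,\dots,v_{Y'}$. Then
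\[
\mean(b-Y')\le C\sqrt b+kb/d.
\]

Fix $\Gamma$, and let $\Delta_r$ be the distance of $v_r$ from the span of the other selected vectors. Given those, $v_r$ is uniform on the unit sphere of the orthogonal complement of the ones from its own basis. This subspace contains the orthogonal complement of all of them, which has dimension at least $\sqrt b$. The tail bounds for $\chi^2$-variables therefore give $\PP(\Delta_r^2<1/(4\sqrt b))\le2e^{-\sqrt b/C}$, and $\Delta_r>0$ almost surely. Write the projection of $g$ onto the span of the selected vectors as $\sum_r\alpha_rv_r$. Given the vectors, $\alpha_r$ is centered normal with variance $\Delta_r^{-2}$. Hence
\[
\PP\big(\max_r\abs{\alpha_r}>t\big)\le2b\brac{e^{-\sqrt b/C}+e^{-t^2/(8\sqrt b)}}\le Cb^{-4}.
\]
On this event we use $\dist(g,tZ_\Gamma)\le\norm{g}_2$, which contributes at most $C$ by the Cauchy--Schwarz inequality. Outside it the projection lies in $tZ_\Gamma$, and the squared distance from $g$ to the projection has mean $b-Y'$. Thus (ii) holds on average over the bases, and we fix bases for which it holds.
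\end{proof}

We now build block frames from copies of $\Phi_0$. For the quantitative bound we add a source, whose empty cells push enough cars forward to cover all other blocks.

\begin{theorem}\label{th:sublinear}
Let $\kappa\ge2$ be an integer, $1\le\ell\le d-1$ and $k=d-\ell$.
\begin{enumerate}[(i)]
\item Along any sequence of parameters with $\kappa\to\infty$, we have $\inf_{\Omega\in\FF}\bar\delta(\Omega,\ell)=o(d)$ if and only if $\kappa^2k=o(d)$. The same is true for $\hat\delta$.
\item With $K=\max\{k,\sqrt{d\ln d}\}$, there is an $\Omega\in\FF$ such that
\[
\hat\delta(\Omega,\ell)\le C\brac{\kappa\sqrt{Kd}+\kappa^{-1/3}d}\ln\kappa.
\]
In particular, \eqref{eq:sqrt} is attained up to a factor $C\ln\kappa$ if $k\ge\sqrt{d\ln d}$ and $\kappa\ge(d/k)^{3/8}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b$, $t$ and $\Phi_0$ be as in Lemma~\ref{lem:block}. Let $\Phi$ be a block frame in which some regular blocks, called \emph{main}, are copies of $\Phi_0$, while all other rows are $\phi_i=e_{\lceil i/\kappa\rceil}$. Take $\Omega$ from Lemma~\ref{lem:perturb}. For a signal $x$, add the number of breaks in covered main blocks to the total size of all remaining blocks. Let $N(\Lambda)$ be the maximum of this sum over the signals with cosupport $\Lambda$.

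Write $\sigma=\sgn(\Omega x)$. By tightness, any block contributes at most $\kappa^2$ times its size to $\norm{\Phi^T\sigma}_2^2$. A main block has $B\le\kappa b\le\kappa^2$ breaks, so by Lemma~\ref{lem:block}(i) it contributes at most $50X^2+72\kappa^2B$. With $Z_\Lambda=\sum_{i\in\Lambda}[-\phi_i,\phi_i]$, summing over the blocks gives
\[
\mean_\Lambda\max_x\norm{\Phi^T\sigma}_2^2\le C\brac{\frac db+\kappa^2\mean N},\qquad
\mean\dist(g,tZ_\Lambda)^2\le\frac{Cd}{\sqrt b}+k+\mean N.
\]
If $\Omega$ is close enough to $\Phi$, then for every $x$ with cosupport $\Lambda$
\[
\delta(x)\le\mean_g\dist(g,t\,\partial(x))^2\le2t^2\norm{\Phi^T\sigma}_2^2+2\mean_g\dist(g,tZ_\Lambda)^2+1.
\]
Altogether,
\begin{equation}\label{eq:general}
\hat\delta(\Omega,\ell)\le C\brac{\frac d{\sqrt b}+\sqrt b\,\kappa^2(k+\mean N)}\ln b.
\end{equation}

(i) The condition is necessary by Theorem~\ref{th:lower}. Suppose that it holds, and fix an even $b\ge6$. Eventually $\kappa\ge b^{3/2}$ and $d\ge8b$. Take $\lfloor d/b\rfloor$ main blocks, fewer than $b$ blocks of size one, and no source. As in the proof of Theorem~\ref{th:saving}, the covered blocks have at most $k$ breaks in total. So $N\le k+bU+b$, and Lemma~\ref{lem:ballot} gives $\mean N\le C_bk$ with $C_b$ depending only on $b$. By \eqref{eq:general}, the upper limit of $\inf_\Omega\hat\delta(\Omega,\ell)/d$ is at most $Cb^{-1/2}\ln b$. Now let $b\to\infty$.

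(ii) Put $\theta=\kappa\sqrt{K/d}+\kappa^{-1/3}$. Since $\hat\delta\le d$, we may assume $\theta<1/4$, and then $\sqrt d\le K\le d/64$. Let $b$ be the largest even integer not exceeding $\theta^{-2}$. Then $6\le b\le\kappa^{2/3}$ and $b\le d/K\le K$. Choose $h_1\in[40K,41K]$ such that $b$ divides $d-h_1$. Let the first block be a source of size $h_1$, and let all other blocks be main.

By \eqref{eq:empty} with $H=1$, the number $V$ of cells of the source that are missed by $\Lambda$ has mean at least $e^{-2}h_1\ge5K$. Exchanging one element of $\Lambda$ changes $V$ by at most one. Exposing the elements one at a time, Azuma's inequality gives $\PP(V<3K)\le e^{-2K^2/\ell}\le d^{-2}$. Next, $n_1+\dots+n_{j-1}$ is hypergeometric with mean $h_{j-1}\ell/d\ge h_{j-1}-K$. By Hoeffding's inequality it is less than $h_{j-1}-2K$ with probability at most $d^{-2}$. Thus with probability at least $1-2/d$, parts (a) and (c) of Lemma~\ref{lem:perturb} yield
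\[
z_{j-1}\ge1+V+n_1+\dots+n_{j-1}\ge1+h_{j-1}+K>h_j\qquad(2\le j\le n)
\]
for every $x$ with cosupport $\Lambda$, so that all main blocks are covered. In any case the number of breaks in covered main blocks is at most
\[
\sum_{j=2}^n(z_j-z_{j-1}-n_j)\le d-(\ell-n_1)=k+n_1.
\]
Hence $\mean N\le k+\mean n_1+h_1+2\le CK$. Since $\kappa^2K\le\theta^2d$ and $b\asymp\theta^{-2}$, the estimate \eqref{eq:general} becomes $\hat\delta(\Omega,\ell)\le C\theta d\ln\kappa$. For the last assertion note that $\kappa\ge(d/k)^{3/8}$ is equivalent to $\kappa^{-1/3}d\le\kappa\sqrt{kd}$.
\end{proof}

\section{Conclusions}

For unit norm tight frames in general position with integer redundancy $\kappa\ge2$, the largest average saving of analysis $\ell_1$-minimization on a random cosparse signal is now known up to absolute constants. It has the order of the saving guaranteed in \cite{KRZ}, apart from an additive constant, when the cosparse subspaces have dimension proportional to $d$. For maximally cosparse signals it can be larger by a factor of order $d$. The frames that achieve this are very small perturbations of frames with many linear dependencies. When $\kappa^2k\ll d$, we have determined the number of measurements itself only up to a logarithmic factor, and only for $k\ge\sqrt{d\ln d}$ and $\kappa\ge(d/k)^{3/8}$. In particular, we do not know whether $o(d)$ measurements are possible in this class at bounded redundancy $\kappa\ge2$.

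\begin{thebibliography}{99}

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy and J.~A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 3(3):224--294, 2014.

\bibitem{CENR} E.~J. Cand\`es, Y.~C. Eldar, D.~Needell and P.~Randall. Compressed sensing with coherent and redundant dictionaries. \emph{Appl. Comput. Harmon. Anal.}, 31(1):59--73, 2011.

\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo and A.~S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12(6):805--849, 2012.

\bibitem{DHAL} S.~Daei, F.~Haddadi, A.~Amini and M.~Lotz. On the error in phase transition computations for compressed sensing. \emph{IEEE Trans. Inform. Theory}, 65, 2019. arXiv:1806.10583.

\bibitem{For} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65:612--625, 2002.

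\bibitem{FM} R.~Foygel and L.~Mackey. Corrupted sensing: novel guarantees for separating structured signals. \emph{IEEE Trans. Inform. Theory}, 60(2):1223--1247, 2014.

\bibitem{GKM} M.~Genzel, G.~Kutyniok and M.~M\"arz. $\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed? \emph{Appl. Comput. Harmon. Anal.}, 52, 2021. arXiv:1710.04952.

\bibitem{GPV} R.~Giryes, Y.~Plan and R.~Vershynin. On the effective measure of dimension in the analysis cosparse model. \emph{IEEE Trans. Inform. Theory}, 61, 2015. arXiv:1410.0989.

\bibitem{GKK} V.~K. Goyal, J.~Kova\v{c}evi\'c and J.~A. Kelner. Quantized frame expansions with erasures. \emph{Appl. Comput. Harmon. Anal.}, 10(3):203--233, 2001.

\bibitem{HM} L.~Hamilton and A.~Moitra. The Paulsen problem made simple. \emph{Israel J. Math.}, 246, 2021. arXiv:1809.04726.

\bibitem{KR} M.~Kabanava and H.~Rauhut. Analysis $\ell_1$-recovery with frames and Gaussian measurements. \emph{Acta Appl. Math.}, 140, 2015. arXiv:1306.1356.

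\bibitem{KRZ} M.~Kabanava, H.~Rauhut and H.~Zhang. Robust analysis $\ell_1$-recovery from Gaussian measurements and total variation minimization. \emph{European J. Appl. Math.}, 26, 2015. arXiv:1407.7402.

\bibitem{Kar} S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem{KW} A.~G. Konheim and B.~Weiss. An occupancy discipline and applications. \emph{SIAM J. Appl. Math.}, 14:1266--1274, 1966.

\bibitem{Mou} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.}, 50(4), 2022.

\bibitem{NDEG} S.~Nam, M.~E. Davies, M.~Elad and R.~Gribonval. The cosparse analysis model and algorithms. \emph{Appl. Comput. Harmon. Anal.}, 34(1):30--56, 2013.

\bibitem{RWZ} T.~R\"orig, N.~Witte and G.~M. Ziegler. Zonotopes with large 2D-cuts. \emph{Discrete Comput. Geom.}, 42, 2009. arXiv:0710.3116.

\bibitem{Tak} L.~Tak\'acs. \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley, 1967.

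\end{thebibliography}

\end{document}
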